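# Grad-div stabilization and the best accuracy obtainable from the Galerkin load vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare grad-div stabilization with all methods, linear or not, that use the force only through the Galerkin load vector of a given conforming velocity space. For the generalized Stokes problem on any mesh, consider the solutions with prescribed bounds on the velocity and pressure approximation errors. With an explicit parameter, the worst-case energy error of grad-div stabilization on this class is at most five times that of the best such method. A discrepancy principle achieves the factor 15 from the pressure bound alone.

We also prove lower bounds for smooth solutions. They cover linear, MINI and multilinear elements on uniform grids ($k=1$) and biquadratic elements on herringbone grids ($k=2$). On the unit ball of $W^{k+1,\infty}\times W^{k,\infty}$, no such method improves the $H^1$ error $\min\{1,\nu^{-1/2}h^k\}$ for the Stokes problem with viscosity $\nu\le1$. For the forced unsteady Navier–Stokes equations, none has a viscosity-uniform $L^2$ order above $k$, or above $k+\frac12$ if the pressure is bounded in $W^{k+1,\infty}$.

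## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polyhedral domain. Put $X=H_0^1(\Omega)^d$ and $Z=\{v\in X:\operatorname{div}v=0\}$. For $\nu>0$ and $\alpha\ge0$, the generalized Stokes problem asks for $u\in Z$ and $p\in L^2(\Omega)$ with

$$a(u,v)+(p,\operatorname{div}v)=f(v)\quad(v\in X),\qquad a(u,v):=\nu(\nabla u,\nabla v)+\alpha(u,v).\tag{1.1}$$

Take finite-dimensional spaces $X_h\subset X$ and $M_h\subset L^2(\Omega)$, where $M_h$ contains the constants. Let $V_h$ consist of those $v\in X_h$ whose divergence is orthogonal to $M_h$. The grad-div stabilized velocity $u_\xi\in V_h$ is defined by

$$a(u_\xi,v)+\xi(\operatorname{div}u_\xi,\operatorname{div}v)=f(v)\qquad(v\in V_h).\tag{1.2}$$

The added term appears in [8]. For $\alpha=0$ and the P1isoP2/P0 pair, Olshanskii and Reusken [19] showed that $\xi=1$ gives

$$\|\nabla(u-u_\xi)\|\le C\nu^{-1/2}h\,(\|u\|_2+\|p\|_1),\tag{1.3}$$

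whereas for $\xi=0$ the pressure is multiplied by $\nu^{-1}$. This raises two questions. Can a better stabilization remove the remaining factor $\nu^{-1/2}$? And how should $\xi$ be chosen?

The factor can be removed if $X_h\cap Z$ approximates well [7, 11]. It can also be removed by applying $f$ to reconstructed test functions [12, 14, 15]. Neither fact tells us what can be achieved by changing only the left-hand side.

The same question arises for the unsteady Navier–Stokes equations. For velocities of degree $k$, the $\nu$-uniform $L^2$ order $k$ is proved for grad-div stabilization in [9]. The order $k+\frac12$ is proved for equal-order interior penalty methods in [6]. See [10] for a survey of these orders and of the gap to $k+1$.

Concerning the parameter, minimizing a priori bounds leads to a quotient of norms of the unknown pressure and velocity, globally [11] or on each cell [18]. The lack of a practical rule supported by analysis is pointed out in [2]. Adaptive choices of stabilization parameters have been based on an error estimator [1] or on a user-supplied tolerance for the divergence [21].

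We call any map $\Phi:X_h'\to X$, applied to the load vector $f|_{X_h}$, a *load method*. It may be nonlinear and arbitrarily expensive, and it may depend on $\nu$, $\alpha$, the mesh and a priori bounds for the solution. With exactly integrated loads, the class contains grad-div, penalty, interior penalty, local projection and eddy viscosity methods, followed by any postprocessing. It does not contain reconstruction methods or SUPG, which test $f$ with further functions. Our results are as follows.

- On classes defined by approximation errors, the worst-case energy error of (1.2) is within a factor 5 of that of the best load method. This needs no assumption on the mesh and no LBB condition (Theorem 3.1).
- For the elements and grids named in the abstract, the factor $\nu^{-1/2}$ and the orders $k$ and $k+\frac12$ are barriers for every load method on the corresponding Sobolev balls (Theorems 4.3 and 4.4).
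- A scalar equation for $\xi$ retains optimality without any knowledge of the velocity (Theorem 5.1). For $\alpha=0$ and shape-regular simplicial meshes, a cellwise version driven by $f$ attains the a priori bound for the best cellwise parameters, up to a constant and a velocity approximation term (Theorem 5.3).

We know of no earlier lower bounds that apply to all such stabilizations. Several tools are borrowed. Indistinguishable solutions and the optimality of Tikhonov regularization are standard in optimal recovery [16], and classes defined by approximability are used in [4]. The discrepancy principle is due to Morozov [17]. The convexity argument for Theorem 5.3 is that of the oracle inequalities in [13]. For linear elements, Lemma 4.1 quantifies the classical locking effect, cf. [3].

Section 2 contains two elementary lemmas, and §3 the optimality theorem. Smooth solutions are treated in §4 and the choice of the parameter in §5.

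## 2. Preliminaries

We write $\|\cdot\|$ for the $L^2$ norm, $\|v\|_a=a(v,v)^{1/2}$, and $\|\cdot\|_{m,\infty}$ for the norm of $W^{m,\infty}$. Let $P:X\to Z$ be the $a$-orthogonal projection. Fix any $\mu>0$ such that

$$\|v-Pv\|_a^2\le\mu\|\operatorname{div}v\|^2\qquad(v\in V_h).\tag{2.1}$$

The value $\mu_0=(\nu+\alpha c_F^2)/\beta^2$ is always admissible, where $c_F$ and $\beta\le1$ are the Friedrichs and inf-sup constants of $\Omega$.

*Remark 1.* Suppose $M_h$ contains the characteristic functions of the cells, or the nodal hat functions, of a shape-regular mesh of size $h$. Then $\mu=C(\nu+\alpha h^2)$ is admissible, which matters when $\alpha=1/\Delta t$. Indeed, for each such function $\lambda$ and each $v\in V_h$, the product $\lambda\operatorname{div}v$ has mean zero. It is therefore the divergence of a field $y_\lambda\in X$ supported in $\operatorname{supp}\lambda$, with $\|\nabla y_\lambda\|+h^{-1}\|y_\lambda\|\le C\|\lambda\operatorname{div}v\|$. Finally, $v-\sum_\lambda y_\lambda\in Z$.

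Approximation errors are measured by

$$E(u)^2=\min_{w\in V_h}\big(\mu^{-1}\|u-w\|_a^2+\|\operatorname{div}w\|^2\big),\qquad D(p)=\min_{q\in M_h}\|p-q\|.$$

For $\mu=\mu_0$ we have $E(u)\le\sqrt2\min_{w\in V_h}\|\nabla(u-w)\|$. If also $\alpha=0$, then $E(u)\ge\beta\min_{w\in V_h}\|\nabla(u-w)\|$. In that case, for an LBB stable pair, $E(u)$ is equivalent to the $H^1$ distance from $u$ to $X_h$.

For $\varepsilon,\delta>0$ define

$$\mathcal K(\varepsilon,\delta)=\{(u,p)\in Z\times L^2(\Omega):E(u)\le\varepsilon,\ D(p)\le\delta\},$$

$$R(\varepsilon,\delta)=\inf_\Phi\ \sup_{(u,p)\in\mathcal K(\varepsilon,\delta)}\|u-\Phi(f|_{X_h})\|_a .$$

Here $f$ is given by (1.1), and the infimum runs over all load methods.

Let $(u,p)\in\mathcal K(\varepsilon,\delta)$, let $w$ and $q$ be the minimizers defining $E(u)$ and $D(p)$, and put $r=p-q$. Then

$$\|u-w\|_a\le\sqrt\mu\,\varepsilon,\qquad\|\operatorname{div}w\|\le\varepsilon,\qquad\|r\|\le\delta.\tag{2.2}$$

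The Euler equation for $w$ gives

$$f(v)=a(w,v)+\mu(\operatorname{div}w,\operatorname{div}v)+(r,\operatorname{div}v)\qquad(v\in V_h).\tag{2.3}$$

**Lemma 2.1.** *Let $z\in Z$ satisfy $E(z)\le\varepsilon$ and $|a(z,v)|\le\delta\|\operatorname{div}v\|$ for all $v\in V_h$. Then $R(\varepsilon,\delta)\ge\|z\|_a$.*

*Proof.* By the Riesz theorem there is $r\in\operatorname{div}V_h$, $\|r\|\le\delta$, such that the functional $a(z,\cdot)+(r,\operatorname{div}\cdot)$ vanishes on $V_h$. In $X_h$, the space $V_h$ is the common kernel of the functionals $(q,\operatorname{div}\cdot)$, $q\in M_h$. So our functional agrees on $X_h$ with one of them.

With this $q$, both pairs $\pm(z,r-q)$ lie in $\mathcal K(\varepsilon,\delta)$ and have zero load vector. One of $\pm z$ has distance at least $\|z\|_a$ from $\Phi(0)$. □

Choose an $a$-orthonormal basis $(\varphi_j)$ of $V_h$ whose divergences are mutually orthogonal, and put $\sigma_j=\|\operatorname{div}\varphi_j\|$. Define

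$$\Lambda=\Lambda(\varepsilon,\delta)=\max_j\frac{\varepsilon\delta\sigma_j}{\varepsilon+\delta\sigma_j^2}\ \le\ \tfrac12\sqrt{\varepsilon\delta},\tag{2.4}$$

with $\Lambda=0$ if $V_h=\{0\}$.

**Lemma 2.2.** *Let $e\in V_h$ satisfy $\|\operatorname{div}e\|\le c_1\varepsilon$ and*

$$|a(e,v)+\mu(\operatorname{div}e,\operatorname{div}v)|\le c_2\delta\|\operatorname{div}v\|\qquad(v\in V_h).$$

*Then $\|e\|_a\le(c_1+c_2)\Lambda$.*

*Proof.* Write $e=\sum x_j\varphi_j$. Testing with $\varphi_j$ shows that $x_j=0$ if $\sigma_j=0$, and we omit these indices. Testing with $\sum x_j\sigma_j^{-2}\varphi_j$ gives $\sum x_j^2\sigma_j^{-2}\le c_2^2\delta^2$. Also $\sum x_j^2\sigma_j^2\le c_1^2\varepsilon^2$. By (2.4),

$$|x_j|\le\Lambda\Big(\frac{\sigma_j|x_j|}{\varepsilon}+\frac{|x_j|}{\sigma_j\delta}\Big).$$

Now use the triangle inequality in $\ell^2$. □

## 3. Optimality of grad-div stabilization

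**Theorem 3.1.** *Let $X_h$, $M_h$, $\nu>0$, $\alpha\ge0$ and $\varepsilon,\delta>0$ be arbitrary, and let $\xi=\mu+\delta/\varepsilon$. Then*

$$\max\{\sqrt\mu\,\varepsilon,\tfrac12\Lambda\}\le R(\varepsilon,\delta)\le\sup_{\mathcal K(\varepsilon,\delta)}\|u-u_\xi\|_a\le\sqrt\mu\,\varepsilon+2\Lambda\le5R(\varepsilon,\delta).\tag{3.1}$$

*Proof.* We start with the upper bound. By (2.3), $e=u_\xi-w$ satisfies

$$a(e,v)+\xi(\operatorname{div}e,\operatorname{div}v)=(y,\operatorname{div}v)\quad(v\in V_h),\qquad y=r-\frac\delta\varepsilon\operatorname{div}w.$$

By (2.2), $\|y\|\le2\delta$. The coefficients of $e$ are therefore $\sigma_jy_j/(1+\xi\sigma_j^2)$, where $\sum y_j^2\le4\delta^2$ by Bessel's inequality. Since $\delta\sigma_j/(1+\xi\sigma_j^2)\le\Lambda$, we get $\|e\|_a\le2\Lambda$. Together with (2.2), this proves the third inequality in (3.1). The second holds because (1.2) is a load method.

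For the lower bound, note that $Z$ is infinite-dimensional. It thus contains a field $z$ that is $a$-orthogonal to $X_h$ and has $\|z\|_a=\sqrt\mu\,\varepsilon$. The choice $w=0$ shows $E(z)\le\varepsilon$. Lemma 2.1 gives $R\ge\sqrt\mu\,\varepsilon$.

Suppose $\Lambda>0$, and let $j$ attain the maximum in (2.4). Put $\sigma=\sigma_j$ and $e=\Lambda\varphi_j$. Then

$$\|\operatorname{div}e\|=\Lambda\sigma\le\varepsilon,\qquad\Lambda/\sigma\le\delta.$$

If $\mu\sigma^2\ge\frac14$, then $\Lambda\le\varepsilon/\sigma\le2\sqrt\mu\,\varepsilon\le2R$.

Otherwise take $z=Pe/\sqrt2$. By (2.1), the choice $w=e/\sqrt2$ shows $E(z)\le\varepsilon$. For $v\in V_h$,

$$a(Pe,v)=\sigma^{-2}(\operatorname{div}e,\operatorname{div}v)-a(e-Pe,v-Pv).$$

Hence

$$|a(z,v)|\le\frac{1+\mu\sigma^2}{\sqrt2}\,\frac\Lambda\sigma\,\|\operatorname{div}v\|\le\delta\|\operatorname{div}v\|.$$

Moreover $\|z\|_a^2\ge\frac12(1-\mu\sigma^2)\Lambda^2\ge\frac14\Lambda^2$. Lemma 2.1 gives $R\ge\Lambda/2$. This proves the first inequality in (3.1), which implies the last. □

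Thus the best possible error is determined, up to an absolute factor, by the singular values of the divergence on $V_h$. The next result shows that the largest value permitted by (2.4) is reached, up to a constant, in every polynomial degree $k\ge2$.

**Theorem 3.2.** *Let $(X_h,M_h)$ be the Taylor–Hood pair $Q_k/Q_{k-1}$, $k\ge2$, on a uniform grid of squares of side $h\le\frac14$ in $(0,1)^2$. If*

$$\nu+\alpha h^2\le\delta/\varepsilon\le\alpha+\nu h^{-2},$$

*then $R(\varepsilon,\delta)\ge c_k\sqrt{\varepsilon\delta}$.*

*Proof.* Put $\varrho=\delta/\varepsilon$. Let $\ell$ be a linear functional on $V_h$ with $|\ell(v)|\le L_0\|v\|_a$ and $|\ell(v)|\le L_1\|\operatorname{div}v\|$. Then $\ell(\varphi_j)=0$ if $\sigma_j=0$. Over the other indices,

$$\sum\ell(\varphi_j)^2\le L_0^2,\qquad\sum\ell(\varphi_j)^2\sigma_j^{-2}\le L_1^2.$$

With $s_j=\sqrt\varrho\,\sigma_j$, (2.4) gives $\sqrt{\varepsilon\delta}\le\Lambda(1+s_j)(1+s_j^{-1})$. Expanding $e\in V_h$ and applying the Cauchy–Schwarz inequality, we obtain

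$$\sqrt{\varepsilon\delta}\,|\ell(e)|\le\Lambda\big(\|e\|_a+\sqrt\varrho\,\|\operatorname{div}e\|\big)\big(L_0+L_1/\sqrt\varrho\big).\tag{3.2}$$

We now choose $e$ and $\ell$. Put $\vartheta=\alpha+\nu h^{-2}$ and $H=(\varrho/\vartheta)^{1/2}\in[h,1]$.

On three consecutive grid intervals, the continuous piecewise polynomials of degree $k$ that vanish at both ends have dimension $3k-1$. The continuous ones of degree $k-1$, without end conditions, have dimension $3k-2$. So there is a function $b$ of the first kind, of fixed shape and unit $L^2$ norm, that is orthogonal to all those of the second kind. It has exact degree $k$ on one interval. Let $\lambda$ be the normalized Legendre polynomial of degree $k$ on that interval. Extend $b$ and $\lambda$ by zero.

Let $g$ be the difference of two adjacent hat functions of equal width comparable to $H$, with breakpoints on the grid, normalized in $L^2(0,1)$. Its primitive $G$ vanishing at $0$ satisfies $\|G\|\le CH$. Set

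$$e=(g(x)b(y),0)\in V_h,\qquad\ell(v)=\int_\Omega v_1\,g(x)\lambda(y).$$

Then $|\ell(e)|\ge c$, $\|e\|_a\le C\sqrt\vartheta$ and $\|\operatorname{div}e\|\le C/H$.

Since $\lambda$ has mean zero, $|\ell(v)|\le\min\{\|v\|,Ch\|\nabla v\|\}$, so we may take $L_0=C/\sqrt\vartheta$. Since $\partial_yv_2$ has degree less than $k$ in $y$, we have $\ell(v)=-\int_\Omega G\lambda\operatorname{div}v$, so we may take $L_1=CH$. Now (3.2) gives $\sqrt{\varepsilon\delta}\le C\Lambda$, and (3.1) applies. □

**Corollary 1.** *For the pair of Theorem 3.2, with $\mu$ from Remark 1, every load method has the following worst-case errors.*

- *If $\alpha=0$ and $h^2\le\nu\le1$, its $H^1$ error on $\mathcal K(h^k,h^k)$ is at least $c\nu^{-1/2}h^k$.*
- *If $\alpha=1$ and $\nu\le h^2$, its energy error on $\mathcal K(h^k,h^{k+1})$ is at least $ch^{k+1/2}$, although all velocities in this class lie within $Ch^{k+1}$ of $V_h$ in the energy norm.*

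## 4. Lower bounds for smooth solutions

The classes $\mathcal K(\varepsilon,\delta)$ contain velocities that are well approximated without being smooth. A method designed for smooth solutions might therefore do better than Corollary 1 suggests. We exclude this for several standard elements.

We assume that $\Omega$ contains a ball $B$, centered at the origin and independent of $h$, such that the cells meeting $B$ belong to one of the following grids. The mesh is arbitrary elsewhere.

- **(a)** The simplicial grid cut out by the hyperplanes $x_i\in h\mathbb Z$ and $x_i-x_j\in h\mathbb Z$, or its image under a fixed invertible linear map. Velocities are piecewise linear, possibly enriched by the MINI bubbles. Here $k=1$.
- **(b)** The grid of squares or cubes of side $h$, with multilinear velocities. Here $k=1$.
- **(c)** For $d=2$, the herringbone grid of parallelograms
$$ih<x<(i+1)h,\qquad jh<y-\zeta(x)<(j+1)h,$$
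where $\zeta(x)=\theta\operatorname{dist}(x,2h\mathbb Z)$ and $\theta>0$ is fixed. Velocities are mapped biquadratic. Here $k=2$.

Case (a) includes the element of [19] on the regular refinements of any planar triangulation. Case (c) includes the velocity space of $Q_2/Q_1$ on arbitrarily slight distortions of a square grid. Constants in this section may depend on $\Omega$, $B$, $\theta$, the linear map and the order of derivatives taken. They do not depend on $h$, $H$, $\nu$ or $\alpha$.

For a smooth radial function $\chi$ supported in the unit ball and $H\ge h$, put

$$\chi_H(x)=\frac12\int_{-1}^1\chi\Big(\frac{x+sh\mathbf e_1}{H}\Big)\,ds.$$

A *period* is a vector whose translation preserves the infinite grid.

**Lemma 4.1.** *In each of the cases (a)–(c) there are a vector $n\neq0$, a nonzero homogeneous differential operator $L$ of order $k+1$ with constant coefficients, and a constant $C_0\ge2$, such that*

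$$\big|\big(L\chi_H(\cdot-x_0),\,v\cdot n\big)\big|\le C_\chi h^{-k}\|\operatorname{div}v\|_{L^1(B(x_0,C_0H))}\tag{4.1}$$

*for all $v\in X_h$, all $H\ge h$ and all periods $x_0$ with $B(x_0,C_0H)\subset B$.*

*Proof.* We may take $x_0=0$.

*Cases (a) and (b).* Consider first the grid without linear map and velocities without bubbles. Take $n=\mathbf e_1$ and $L=\partial_1(\mathbf t\cdot\nabla)$, with $\mathbf t=(1,\dots,1)$ in (a) and $\mathbf t=\mathbf e_1$ in (b). Then $Lv_1=0$ on every cell.

Across a face $F$ with unit normal $n_F$, the gradient of $v$ jumps by $c_F\otimes n_F$ for some vector function $c_F$, and $\operatorname{div}v$ jumps by $c_F\cdot n_F$. Integrating by parts twice gives, for $\phi\in C_0^\infty(B)$,

$$(L\phi,v_1)=\sum_F(n_F\cdot\mathbf e_1)(n_F\cdot\mathbf t)\int_F\phi\;c_F\cdot\mathbf e_1 .$$

The factor in front of the integral vanishes unless $n_F=\pm\mathbf e_1$. On those faces, $c_F\cdot\mathbf e_1$ is the jump of $\operatorname{div}v$, up to sign. An inverse inequality bounds the sum by $Ch^{-1}\|\phi\|_\infty\|\operatorname{div}v\|_{L^1}$, where the last norm is taken over the cells meeting the support of $\phi$.

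This estimate carries over to the image of the grid under a linear map $T$, because $\hat v(\hat x)=T^{-1}v(T\hat x)$ has the same divergence as $v$. Taking $\phi=\chi_H$ proves (4.1).

For MINI, write $v=v_{\rm lin}+v_b$. On a cell $K$, $\operatorname{div}v_{\rm lin}$ is the mean of $\operatorname{div}v$. The divergence is injective on the vector bubbles, so scaling gives $\|v_b\|_{L^1(K)}\le Ch\|\operatorname{div}v\|_{L^1(K)}$. Since $\|L\chi_H\|_\infty\le Ch^{-2}$, both parts satisfy the required bound.

*Case (c).* Take $n=\mathbf e_1$ and $L=\partial_x\partial_y^2$. By scaling, it suffices to treat $h=1$ and $H\ge1$. In the coordinates $x$ and $\eta=y-\zeta(x)$, the components of $v$ become continuous piecewise biquadratic functions $w,\tilde w$ on the unit square grid. The divergence becomes

$$g=w_x-\zeta'w_\eta+\tilde w_\eta.$$

Call a number attached to $(i,j)$ *controlled* if it is bounded by a constant times the $L^1$ norm of $g$ on the cells within a fixed distance of $(i,j)$. Nearby one-sided values and derivatives of $g$ are controlled, since $g$ is a polynomial of bounded degree on each cell.

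Let $c_j(x)$ be the value of $w_{\eta\eta}$ in the row $j<\eta<j+1$. Let $J_j(x)$ be the jump of $w_\eta$ across $\eta=j$. Both functions are continuous and piecewise quadratic in $x$. On each cell,

$$c_j'=g_{\eta\eta}.\tag{4.2}$$

The jump of $g$ across the line $x=i$ is

$$[g]_i(\eta)=[w_x]_i(\eta)-2\theta(-1)^iw_\eta(i,\eta).\tag{4.3}$$

The function $[w_x]_i$ is continuous in $\eta$. Taking the jump of (4.3) at $\eta=j$ therefore shows that $J_j(i)$ is controlled. Differentiating (4.3) in $\eta$ before taking the jump shows that

$$J_j'(i+)-J_j'(i-)-2\theta(-1)^i\big(c_j(i)-c_{j-1}(i)\big)$$

is controlled as well.

Fix $j$. On $(i,i+1)$, write $J_j$ as its linear interpolant plus $(-1)^ib_i(x-i)(i+1-x)$. The last two statements imply that $b_i-b_{i-1}-2\theta(c_j(i)-c_{j-1}(i))$ is controlled. By (4.2),

$$b_{i+1}-2b_i+b_{i-1}\quad\text{is controlled.}\tag{4.4}$$

Now put $\psi(x,\eta)=(\partial_x\chi_H)(x,\eta+\zeta(x))$. The function $\partial_x\chi_H$ is the central difference of $\chi(\cdot/H)$ over a distance 2, and $\zeta$ is even and 2-periodic. Hence $\psi$ is odd in $x$, is supported within distance $CH$ of the origin, and satisfies

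$$|\psi|\le CH^{-1},\qquad|\psi_x|\le CH^{-2},\qquad\sum_{l\in\mathbb Z}\psi(x+2l,\eta)=0.\tag{4.5}$$

Integration by parts in $\eta$ gives

$$(L\chi_H,v_1)=\sum_j\int c_j(x)\int_j^{j+1}\psi(x,\eta)\,d\eta\,dx+\sum_j\int J_j(x)\psi(x,j)\,dx.$$

In the first sum, the inner integral is odd in $x$. It thus has a primitive supported in $|x|\le CH$ and bounded by $C$. By (4.2), this sum is at most $C\|g\|_{L^1}$. In the second sum, the linear interpolants obey the same bound.

For each $j$ there remains $\sum_ib_iy_i$, where

$$y_i=(-1)^i\int_i^{i+1}\psi(x,j)(x-i)(i+1-x)\,dx.$$

By (4.5), $\sum y_i=0$, $|y_i|\le CH^{-1}$ and $|y_i+y_{i+1}|\le CH^{-2}$. Only $O(H)$ terms are nonzero, so all partial sums are $O(H^{-1})$. Oddness of $\psi$ gives $y_{-1-i}=y_i$, and hence $\sum iy_i=0$.

It follows that $N_i=\sum_{l<i}(i-l)y_l$ vanishes for $|i|>CH$ and is bounded by $C$. Its second difference is $y_i$. Therefore

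$$\sum_ib_iy_i=\sum_iN_i\,(b_{i+1}-2b_i+b_{i-1}).$$

Use (4.4) and sum over $j$. All cells involved lie within distance $CH$ of the origin, which proves (4.1). □

We use this lemma to construct smooth solutions with zero load vector.

**Lemma 4.2.** *In the cases (a)–(c) there is $H_0\in(0,1]$ with the following property. For $h\le H\le H_0$ there are a divergence-free $U\in C_0^\infty(\Omega)^d$ and $\pi_0,\pi_1\in C_0^\infty(\Omega)$ such that*

$$(U,v)+(\pi_0,\operatorname{div}v)=0,\qquad(\nabla U,\nabla v)+(\pi_1,\operatorname{div}v)=0\qquad(v\in X_h).\tag{4.6}$$

*Moreover, for every integer $m\ge0$,*

$$\|U\|\ge c,\qquad\|\nabla U\|\ge cH^{-1},\qquad\|U\|_{m,\infty}\le CH^{-m},\tag{4.7}$$

$$\|\pi_0\|_{m,\infty}+H^2\|\pi_1\|_{m,\infty}\le CH^{k+1}h^{-k-m}.\tag{4.8}$$

*Proof.* Fix $\chi\ne0$ as above and set

$$U^0=H^{k+3}\big(n\Delta-\nabla(n\cdot\nabla)\big)L\chi_H.$$

This field is divergence-free. It has the form $W_\tau(x/H)$ with $\tau=h/H$, where $W_\tau$ is supported in the ball of radius 2 and depends continuously on $\tau\in[0,1]$ in every $C^m$ norm. The Fourier transform shows that no $W_\tau$ vanishes identically. So $\|W_\tau\|$ and $\|\nabla W_\tau\|$ are bounded below.

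If $H_0$ is small, there are at least $cH^{-d}$ periods $x_0$ for which the balls $B(x_0,C_0H)$ are disjoint and contained in $B$. Let $U$ be the sum of the corresponding translates of $U^0$. Then (4.7) holds.

For $v\in X_h$ we have

$$(U^0,v)=H^{k+1}\big(L(\Delta\chi)_H,v\cdot n\big)+H^{k+3}\big((n\cdot\nabla)L\chi_H,\operatorname{div}v\big).$$

Lemma 4.1 applies to the first term. The function multiplying $\operatorname{div}v$ in the second is bounded by $CH\le CH^{k+1}h^{-k}$. The same argument, with $\Delta\chi$ in place of $\chi$, applies to $H^2\Delta U^0$. Summing over the translates gives

$$|(U,v)|+H^2|(\nabla U,\nabla v)|\le CH^{k+1}h^{-k}\|\operatorname{div}v\|_{L^1(B)}.$$

By the Hahn–Banach theorem, (4.6) holds with bounded functions $r_0,r_1$ in place of $\pi_0,\pi_1$. These vanish outside $B$ and satisfy (4.8) for $m=0$.

On each cell $K$ meeting $B$, $\operatorname{div}v$ is a polynomial of degree at most 3. Let $\rho_K\in C_0^\infty(K)$ be an affine copy of a fixed nonzero, nonnegative bump. Replace $r_i|_K$ by the product of $\rho_K$ and a cubic polynomial, chosen to preserve all moments up to degree 3. This preserves (4.6), and scaling gives (4.8) for every $m$. □

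**Theorem 4.3.** *Assume (a), (b) or (c). Let $m\ge k$ be an integer, $h\le H_0$, and $\nu+\alpha h^2\le h^{m-k}$. For every load method $\Phi$ there is a smooth solution of (1.1) with $\|u\|_{k+1,\infty}\le1$, $\|p\|_{m,\infty}\le1$ and*

$$\|u-\Phi(f|_{X_h})\|_a\ge c\min\{(\nu+\alpha)^{1/2},\,h^{(k+m)/2}\}.\tag{4.9}$$

*In particular, for $\alpha=0$, $m=k$ and $\nu\le1$,*

$$\|\nabla(u-\Phi(f|_{X_h}))\|\ge c\min\{1,\nu^{-1/2}h^k\}.$$

*Proof.* The inequality $\alpha H^{2k+2}+\nu H^{2k}\le h^{k+m}$ holds at $H=h$. Let $H$ be the largest number in $[h,H_0]$ for which it holds. Put

$$(u,p)=\pm c_0H^{k+1}\,(U,\ \alpha\pi_0+\nu\pi_1).$$

For small $c_0$, (4.7) and (4.8) give the required bounds on $u$ and $p$. By (4.6), both signs produce the zero load vector. For one of them the error is at least $\|u\|_a$, and

$$\|u\|_a^2\ge c(\alpha H^{2k+2}+\nu H^{2k}).$$

The last bracket equals $h^{k+m}$ unless $H=H_0$. This proves (4.9). □

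*Remark 2.* Let $m=k$ and $\nu,\alpha\le1$. Suppose the pair is LBB stable and has approximation order $k$ in $H^1\times L^2$. Then $E(u),D(p)\le Ch^k$ with $\mu=\mu_0$, and Theorem 3.1 bounds the energy error of (1.2) by $Ch^k$. The method $\Phi=0$ has error at most $C(\nu+\alpha)^{1/2}$. Thus (4.9) is the exact order of the best possible error. In particular, on grids of type (a) with $h^2\le\nu\le1$, no load method improves (1.3).

We turn to the Navier–Stokes equations on $0<t<1$:

$$(\partial_tu,v)+\nu(\nabla u,\nabla v)+(u\cdot\nabla u,v)+(p,\operatorname{div}v)=(f,v)\quad(v\in X),\tag{4.10}$$

with $u(t)\in Z$ and $u(0)=0$. A load method may now use the exact initial value and the vectors $f(t)|_{X_h}$ for all $t$. It returns an approximation $\tilde u\in L^2(\Omega)^d$ of $u(1)$.

**Theorem 4.4.** *Assume (a), (b) or (c). Let $m\in\{k,k+1\}$, let $h$ be sufficiently small, and let $0<\nu\le h^2$. For every load method there are a smooth force and a smooth solution of (4.10) such that*

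$$\|u\|_{k+1,\infty}+\|\partial_tu\|_{k+1,\infty}+\|p\|_{m,\infty}+\|\partial_tp\|_{m,\infty}\le1\qquad(0\le t\le1)$$

*and*

$$\|u(1)-\tilde u\|\ge c\,h^{(k+m)/2}.$$

*Proof.* Take $H=h^{(k+m)/(2k+2)}$, which lies in $[h,H_0]$ for small $h$. Put $A=c_0H^{k+1}$ and

$$u_\pm=\pm AtU,\qquad p_\pm=\pm A(\pi_0+\nu t\pi_1).$$

Define $f_\pm$ by (4.10). Since $\nu\le H^2$, (4.7) and (4.8) give the required bounds for small $c_0$.

By (4.6), the linear terms vanish on $X_h$. The convective term does not depend on the sign. Hence

$$(f_+(t),v)=A^2t^2(U\cdot\nabla U,v)=(f_-(t),v)\qquad(v\in X_h).$$

The method returns the same $\tilde u$ in both cases, whereas $\|u_+(1)-u_-(1)\|\ge cA$. □

The order $k$ for $m=k$ is the order proved for grad-div stabilization in [9, Theorem 1]. For linear simplicial elements, the order $\frac32$ for $m=2$ is the one proved in [6]. On the grids considered here, no load method improves these orders under the regularity bounds of Theorem 4.4.

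*Remark 3.* In case (a), the theorem remains true if the method also knows $(f,\nabla q_h)$ for all continuous piecewise linear $q_h$. Indeed, $U$ and $\Delta U$ are orthogonal to gradients, and $\nabla\pi_0$, $\nabla\pi_1$ have mean zero on every cell.

## 5. Choice of the stabilization parameter

The parameter in Theorem 3.1 involves both $\varepsilon$ and $\delta$. We first eliminate $\varepsilon$. Let $u_*$ be the unique minimizer in $V_h$ of

$$\tfrac12a(v,v)+\tfrac\mu2\|\operatorname{div}v\|^2+2\delta\|\operatorname{div}v\|-f(v).$$

If $\operatorname{div}u_*\ne0$, then $u_*=u_\xi$, where $\xi$ solves

$$(\xi-\mu)\,\|\operatorname{div}u_\xi\|=2\delta.\tag{5.1}$$

Otherwise $u_*$ is the Galerkin solution in $X_h\cap Z$, which corresponds to $\xi=\infty$. Expansion in the basis $(\varphi_j)$ shows that the left side of (5.1) is nondecreasing for $\xi\ge\mu$. So $\xi$ can be found by bisection.

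**Theorem 5.1.** *Let $X_h$, $M_h$, $\nu>0$ and $\alpha\ge0$ be arbitrary, and let $\delta>0$. Simultaneously for all $\varepsilon>0$,*

$$\sup_{\mathcal K(\varepsilon,\delta)}\|u-u_*\|_a\le\sqrt\mu\,\varepsilon+7\Lambda(\varepsilon,\delta)\le15R(\varepsilon,\delta).$$

*Proof.* The optimality condition provides $s\in L^2(\Omega)$ with $\|s\|\le2\delta$ and $(s,\operatorname{div}u_*)=2\delta\|\operatorname{div}u_*\|$, such that

$$a(u_*,v)+\mu(\operatorname{div}u_*,\operatorname{div}v)+(s,\operatorname{div}v)=f(v)\qquad(v\in V_h).$$

By (2.3), $e=u_*-w$ satisfies

$$a(e,v)+\mu(\operatorname{div}e,\operatorname{div}v)=(r-s,\operatorname{div}v)\qquad(v\in V_h).$$

Taking $v=e$ and using (2.2), we find

$$0\le(r-s,\operatorname{div}u_*)-(r-s,\operatorname{div}w)\le-\delta\|\operatorname{div}u_*\|+3\delta\varepsilon.$$

Thus $\|\operatorname{div}e\|\le4\varepsilon$. Lemma 2.2, with $c_1=4$ and $c_2=3$, gives $\|e\|_a\le7\Lambda$. Now use (2.2) and (3.1). □

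For $\alpha=0$, the remaining number $\delta$ can be computed from the unstabilized mixed solution $(u_0,p_0)$. Normalize pressures to mean zero, and suppose that $\eta>0$ satisfies

$$\|p-p_0\|\le\eta\le C_\eta\big(\nu\|\nabla(u-u_0)\|+\|p-p_0\|+\mathrm{osc}\big).\tag{5.2}$$

On shape-regular meshes, the residual estimator of [20], multiplied by its reliability constant, has this property. Here osc is the data oscillation. The constants do not depend on $\nu$, as one sees by dividing $p$ and $f$ by $\nu$.

**Corollary 2.** *Let $\alpha=0$ and $\mu=\mu_0$. Assume that the pair has LBB constant $\hat\beta>0$ and that (5.2) holds. Compute $u_*$ with $\eta$ in place of $\delta$. Then, for all positive $\varepsilon\ge E(u)$ and $\delta\ge D(p)+\mathrm{osc}$,*

$$\|u-u_*\|_a\le C(\beta,\hat\beta,C_\eta)\,R(\varepsilon,\delta).$$

*Proof.* The standard a priori estimate for $(u_0,p_0)$ and (5.2) give $D(p)\le\eta\le C(\mu\varepsilon+\delta)$. Each quotient in (2.4) is nondecreasing and concave in $\delta$ and vanishes at $\delta=0$. Hence

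$$\Lambda(\varepsilon,\eta)\le C\big(\Lambda(\varepsilon,\mu\varepsilon)+\Lambda(\varepsilon,\delta)\big)\le C\big(\sqrt\mu\,\varepsilon+\Lambda(\varepsilon,\delta)\big).$$

Apply Theorems 5.1 and 3.1. □

We finish with a cellwise rule. Let $\alpha=0$, let $k\ge1$, and consider a shape-regular simplicial mesh. Assume that $M_h$ contains the discontinuous piecewise polynomials of degree $k-1$ or, if $k\ge2$, the continuous ones. Let $\omega_K$ be the patch of cells touching $K$, and put

$$d_K=\min_{q\in\mathbb P_{k-1}}\|p-q\|_{\omega_K},\qquad\varepsilon_K=\min_{w\in\mathbb P_k^d}\|\nabla(u-w)\|_{\omega_K},\qquad o_K=\min_{g\in\mathbb P_{k-2}^d}\|f-g\|_{-1,\omega_K}.$$

Here $\mathbb P_{-1}=\{0\}$, and the negative norm is dual to $\|\nabla\cdot\|$ on $H_0^1(\omega_K)^d$. The number $o_K$ depends only on the data. For $f\in L^2$ it is at most $Ch_K\min_g\|f-g\|_{\omega_K}$.

**Lemma 5.2.** *We have $o_K\le d_K+\nu\varepsilon_K$. Moreover, there is $q_h\in M_h$ with*

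$$\|p-q_h\|_K\le C_*(o_K+\nu\varepsilon_K)\qquad\text{for all }K,$$

*where $C_*$ depends only on $k$, $d$ and the shape regularity.*

*Proof.* We have $f=-\nu\Delta u-\nabla p$. For $w\in\mathbb P_k^d$ and $q\in\mathbb P_{k-1}$, both $\Delta w$ and $\nabla q$ lie in $\mathbb P_{k-2}^d$. This gives the first assertion, and also

$$\min_{g\in\mathbb P_{k-2}^d}\|\nabla p-g\|_{-1,\omega_K}\le o_K+\nu\varepsilon_K.$$

Let $T^l$ denote the Taylor polynomial of degree $l$ averaged over the inscribed ball of $K$ [5, Ch. 4], with $T^{-1}=0$. It reproduces $\mathbb P_l$ and satisfies $\nabla T^{k-1}=T^{k-2}\nabla$. Its coefficients are integrals against test functions supported in the ball. By scaling, it is uniformly bounded on $H^{-1}(\omega_K)$.

The inf-sup constant of $\omega_K$ is bounded below, since $\omega_K$ is a face-connected union of a bounded number of shape-regular simplices. Hence, for all $g\in\mathbb P_{k-2}^d$,

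$$d_K\le C\|\nabla(p-T^{k-1}p)\|_{-1,\omega_K}=C\|(I-T^{k-2})(\nabla p-g)\|_{-1,\omega_K}\le C\|\nabla p-g\|_{-1,\omega_K}.$$

Finally, the cellwise projection or the Clément interpolant $q_h$ satisfies $\|p-q_h\|_K\le Cd_K$. □

Choose numbers $\delta_K\ge C_*o_K$, and let $u_{\rm loc}$ minimize over $V_h$ the strictly convex functional

$$\tfrac\nu2\|\nabla v\|^2+J(v)-f(v),\qquad J(v)=\sum_K\delta_K\|\operatorname{div}v\|_K.$$

On cells where $\operatorname{div}u_{\rm loc}\neq0$, this is grad-div stabilization with parameter $\delta_K/\|\operatorname{div}u_{\rm loc}\|_K$.

**Theorem 5.3.** *Under these assumptions, for every $v\in V_h$,*

$$\|\nabla(u-u_{\rm loc})\|^2\le\|\nabla(u-v)\|^2+\frac4\nu J(v)+C_*^2\sum_K\varepsilon_K^2.\tag{5.3}$$

*If also $\delta_K\le C_1o_K$, then for all $v\in V_h$ and all weights $\xi_K>0$,*

$$\|\nabla(u-u_{\rm loc})\|^2\le C\Big(\|\nabla(u-v)\|^2+\sum_K\varepsilon_K^2+\frac1\nu\sum_K\Big(\xi_K\|\operatorname{div}v\|_K^2+\frac{d_K^2}{\xi_K}\Big)\Big),\tag{5.4}$$

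*where $C$ depends only on $C_*$ and $C_1$.*

*Proof.* By Lemma 5.2 we can write $p-q_h=r+r'$, with $\|r\|_K\le\delta_K$ and $\|r'\|_K\le C_*\nu\varepsilon_K$. Put $e=u_{\rm loc}-v$. The variational inequality for $u_{\rm loc}$ and (1.1) give

$$\nu(\nabla(u_{\rm loc}-u),\nabla e)\le(r+r',\operatorname{div}e)+J(v)-J(u_{\rm loc})\le2J(v)+\|r'\|\,\|\nabla e\|.$$

The left side equals

$$\tfrac\nu2\big(\|\nabla(u-u_{\rm loc})\|^2+\|\nabla e\|^2-\|\nabla(u-v)\|^2\big).$$

Young's inequality absorbs $\|\nabla e\|$ and proves (5.3).

For (5.4), insert $\delta_K\le C_1(d_K+\nu\varepsilon_K)$. Then use

$$2d_K\|\operatorname{div}v\|_K\le\xi_K\|\operatorname{div}v\|_K^2+\frac{d_K^2}{\xi_K},\qquad2\sum_K\varepsilon_K\|\operatorname{div}v\|_K\le\sum_K\varepsilon_K^2+\|\nabla(u-v)\|^2.\qquad\square$$

Apart from $\sum\varepsilon_K^2$, the right side of (5.4) is the usual a priori bound for cellwise parameters $\xi_K$, cf. [18]. The single velocity $u_{\rm loc}$ satisfies it for all parameter choices at once. Taking $v=0$ in (5.3) also shows that every gradient force gives $u_{\rm loc}=0$ exactly.

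## Concluding remarks

On classes defined by approximation errors, no load method improves on grad-div stabilization by more than a factor 5. For the elements and grids of §4, the loss $\nu^{-1/2}$ and the reduced orders for the Navier–Stokes equations arise because distinct smooth flows have the same load vector. To avoid these losses, one must change the mesh or the velocity space, use more information about $f$, or assume more regularity.

All lower bounds are worst-case statements. The solutions in §4 depend on $h$, and their pressures oscillate on the mesh scale, so a fixed solution may converge faster. Theorems 4.3 and 4.4 do not extend to arbitrary spaces: for example, (4.9) fails for $\alpha=0$ and small $\nu$ when $X_h\cap Z$ approximates to optimal order. The parameter rules are proved only for the stationary linear problem, and we have not addressed the cost of solving the discrete equations.
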